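# On error propagation and loss minimization in ensembles of classifier chains

Claude

*Autonomous unpublished manuscript*

**Abstract** Ensembles of classifier chains (ECC) predict labels greedily along random orders and then take a vote. Although the method is a standard baseline in multi-label classification, it has remained unclear what it estimates. We first show that neither ECC nor the random $k$-labelsets method is a risk minimizer for any nontrivial loss. Our main result determines how far ECC can move away from the optimal prediction, under arbitrary label dependence. If the Bayes classifier makes $r\ge1$ mistakes on $m$ labels, then ECC makes at most $r^{\ln 4}$ mistakes, up to a logarithmic factor, and the exponent $\ln4$ is optimal. This gives a sharp threshold at $\theta^*=1-1/\ln4\approx0.279$. If the Bayes Hamming loss is at most $m^{-\theta}$, the worst-case Hamming loss of ECC tends to $0$ for $\theta>\theta^*$ and to $1$ for $\theta<\theta^*$, whatever the size of the ensemble. The worst-case approximation ratio is $m^{\theta^*+o(1)}$, whereas it is linear in $m$ for a fixed order and for the most-confident-first order. We obtain the exact exponent for every finite alphabet. Finally, we show that drawing the next label with probability proportional to its confidence reduces the ratio to $O(\log m)$.

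**Keywords** Multi-label classification · Classifier chains · Label dependence · Error propagation

## 1 Introduction

A multi-label classifier has to decide on many labels at once. Binary relevance (BR) takes these decisions separately. A *classifier chain* (CC) takes them one after another, treating the earlier decisions as if they were correct. Since the outcome depends on the order of the labels, Read et al. (2009) proposed to run several chains in random orders and to let them vote. The resulting *ensemble of classifier chains* (ECC) is among the most widely used ways of exploiting label dependence.

Dembczyński et al. (2012a) argued that such a method should be understood through the loss it minimizes. They linked BR to the Hamming loss and the marginal modes, and the label powerset method (LP) to the subset 0/1 loss and the joint mode. For two methods they left the question open, namely ECC and the random $k$-labelsets method RAKEL (Tsoumakas and Vlahavas 2007). On the basis of an experiment, they cautiously suggested that ECC moves from the joint mode toward the marginal modes as the ensemble grows. This raises three questions:

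- Is there a loss that these ensembles minimize?
- Does a random order limit the propagation of errors along a chain, and by how much?
- Can a different way of choosing the order do better?

The aim of this paper is to answer them without assumptions on the dependence between the labels. After fixing the setting in Sect. 2, we answer the first question negatively in Sect. 3. Section 4 contains the main result: a random order amplifies the Bayes number of mistakes by a power law, whose worst-case exponent is exactly $\ln4$. In particular, ECC can contradict both the joint mode and the marginal modes on almost every label. In Sect. 5, we give an order for which the amplification is at most logarithmic. Section 6 relates the results to earlier work, and Sect. 7 concludes.

## 2 Multi-label classification with chains

We consider $m\ge2$ labels with values in $\{0,\ldots,q-1\}$. Ordinary multi-label classification is the case $q=2$. Since risk minimization is pointwise, we fix an instance $\mathbf x$ and write $\mathbf P$ for the conditional distribution of $\mathbf Y=(Y_1,\ldots,Y_m)$ given $\mathbf x$.

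Let $d(\mathbf y,\mathbf h)$ be the number of labels on which $\mathbf y$ and $\mathbf h$ differ, so that the Hamming loss is $d/m$. For a possibly random prediction $\mathbf h$, independent of $\mathbf Y$, put $R(\mathbf h)=\mathbb E\,d(\mathbf Y,\mathbf h)$. The Bayes number of mistakes is

$$r=r(\mathbf P)=\min_{\mathbf a}R(\mathbf a)=\sum_{i=1}^m\Big(1-\max_b\mathbf P(Y_i=b)\Big).$$

It is attained by the vector of marginal modes. The *approximation ratio* of a method is the supremum of $R/r$ over all $\mathbf P$ with $r>0$.

**Definition 1** A *chain* assigns values to the labels one at a time. When it visits label $i$, let $Q$ be $\mathbf P$ conditioned on the values assigned so far. The chain is *greedy* if it assigns a value $b$ that maximizes $Q(Y_i=b)$. More generally, for $\kappa>1$, it is a *$\kappa$-chain* if the assigned value always satisfies

$$-\ln Q(Y_i=b)\le\kappa\Big(1-\max_{b'}Q(Y_i=b')\Big).\tag{1}$$

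The choice among admissible values may be any function of $i$ and the preceding steps.

The function

$$\varphi(p)=\frac{-\ln(1-p)}{p}=\sum_{k\ge0}\frac{p^k}{k+1}$$

is increasing, and a most probable value has probability at least $1/q$. Hence a greedy chain is a $\kappa_q$-chain, where

$$\kappa_q=\varphi(1-1/q)=\frac{q\ln q}{q-1},\qquad \kappa_2=\ln4\approx1.386 .$$

Condition (1) also covers estimation errors. If $q=2$ and the conditional probabilities used by the chain are accurate to within $\eta<1/2$, then (1) holds with $\kappa=-\ln(\frac12-\eta)/(\frac12-\eta)$.

**Definition 2** An *ensemble* runs $N\ge1$ chains, with outputs $\mathbf G^1,\ldots,\mathbf G^N$, and returns for each label a most frequent value. In ECC, every chain is greedy and has a uniformly distributed order.

If the output $\mathbf h$ of an ensemble has $h_i\ne a_i$, then $a_i$ received at most half of the votes. Thus, for every vector $\mathbf a$,

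$$d(\mathbf h,\mathbf a)\le\frac2N\sum_{k=1}^N d(\mathbf G^k,\mathbf a).\tag{2}$$

If $r<1/2$, the vector of marginal modes has probability greater than $1/2$. It is then the joint mode, and every greedy chain returns it. These methods therefore have ratio at most $2m$. Without randomization, this order of magnitude is easily reached.

*Example 1* Let $q=2$ and $k=\lfloor m/2\rfloor$. Give probability $1/(k+2)$ to each of the first $k$ unit vectors, and probability $2/(k+2)$ to the vector $\mathbf b$ that consists of $k$ zeros followed by ones. Then $r\le R(\mathbf 0)\le2m/k$, while $R(\mathbf b)=\Omega(m)$.

The joint mode is $\mathbf b$. The greedy chain in the natural order also returns $\mathbf b$, because it eliminates the unit vectors one by one. So does the chain that always visits the most confident label, that is, the one with the largest $\max_bQ(Y_i=b)$. All three methods have ratio $\Theta(m)$.

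## 3 Voting ensembles and loss minimization

In this section, $q=2$. Each member of RAKEL is attached to a subset of labels and votes for the joint mode of that subset. We define the *context* of a vote on label $i$ as the set of labels preceding $i$ in the case of a chain, and as the rest of the subset in the case of RAKEL.

**Proposition 1** *Fix the orders of an ensemble of greedy chains, or the subsets of RAKEL. Suppose that every label receives a vote, and that each context accounts for less than half of the votes on that label. If the majority prediction minimizes $\mathbb E\,L(\mathbf Y,\mathbf h)$ for every $\mathbf P$, then $L(\mathbf y,\mathbf h)$ does not depend on $\mathbf h$.*

*Proof* Let $\mathbf h$ and $\mathbf h'$ differ only in label $i$, with $h_i=1$. Let $\mathbf P^\circ$ have full support, be invariant under flipping label $i$, and give probability $0.45$ to each of $\mathbf h,\mathbf h'$. For $\mathbf P$ near $\mathbf P^\circ$, all votes on the other labels agree with $\mathbf h$. A vote on $i$ with context $S$ follows the sign of

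$$\xi_S(\mathbf P)=\mathbf P(Y_i=1,\mathbf Y_S=\mathbf h_S)-\mathbf P(Y_i=0,\mathbf Y_S=\mathbf h_S).$$

These $2^{m-1}$ numbers vanish at $\mathbf P^\circ$. They can be given arbitrary small values by moving mass between vectors that differ only in label $i$, since the resulting linear system is triangular with respect to set inclusion.

Fix a small $\epsilon>0$. For each set $T$ not containing $i$, choose $\mathbf P^T$ with $\xi_T=-2^m\epsilon$ and $\xi_S=\epsilon$ for $S\ne T$. The ensemble returns $\mathbf h$ at every $\mathbf P^T$, so $\mathbf h$ is also optimal at their average $\bar{\mathbf P}$. But every $\xi_S(\bar{\mathbf P})$ is negative, so the ensemble returns $\mathbf h'$ throughout a neighborhood of $\bar{\mathbf P}$.

The affine function $\mathbf P\mapsto\mathbb E[L(\mathbf Y,\mathbf h)-L(\mathbf Y,\mathbf h')]$ thus has a local minimum of value $0$ at an interior point, and it vanishes identically. Since any two predictions are connected by single flips, the claim follows. □

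The assumption holds, for instance, for the ensemble of all orders if $m\ge3$, and for the ensemble of all $k$-subsets if $m\ge4$ and $1<k<m$. Since there is no loss to be identified, we ask instead how far the output of ECC can be from the marginal modes.

## 4 Theoretical insights into random label orders

### 4.1 Two basic inequalities

We run a chain in continuous time. At time $t$, let $Q_t$ be $\mathbf P$ conditioned on the values assigned so far, and let $e^{-\Lambda_t}$ be the probability of these values under $\mathbf P$. Let $z_i(t)$ be the value that label $i$ would receive if it were visited next, or its value if it is already assigned. Put

$$c_i(t)=Q_t\big(Y_i=z_i(t)\big),\qquad r_t=r(Q_t).$$

Each unassigned label is visited at a rate $v_i(t)\in(0,1]$ that is a function of the preceding steps. For assigned labels we set $v_i=1$; they contribute nothing to the sums below. Taking all rates equal to $1$ gives a uniformly random order. The list of steps taken is a Markov chain with finitely many states, so the expectation of any function of this list is differentiable in $t$.

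The first lemma compares the current distribution with the decisions that the chain would have taken earlier.

**Lemma 1** *For every $t\ge0$,*

$$\mathbb E\int_0^t\sum_i v_i(u)\,Q_t\big(Y_i\ne z_i(u)\big)\,du\ \le\ \mathbb E\Lambda_t=\mathbb E\int_0^t\sum_i v_i(u)\ln\frac1{c_i(u)}\,du .$$

*Proof* For a fixed $\mathbf y$, let $\chi_t(\mathbf y)$ indicate that $\mathbf y$ agrees with all values assigned up to time $t$, and let

$$A_t(\mathbf y)=\int_0^t\sum_iv_i(u)[\![y_i\ne z_i(u)]\!]\,du .$$

As long as $\chi(\mathbf y)=1$, it drops to $0$ at the rate at which $A(\mathbf y)$ grows. Hence $\chi_t(\mathbf y)e^{A_t(\mathbf y)}$, which is at most $e^{mt}$, is a martingale with mean $1$. Multiply by $\mathbf P(\mathbf y)$, sum over $\mathbf y$, and use $\mathbf P(\mathbf y)\chi_t(\mathbf y)=e^{-\Lambda_t}Q_t(\mathbf y)$. This gives

$$\mathbb E\sum_{\mathbf y}Q_t(\mathbf y)\,e^{A_t(\mathbf y)-\Lambda_t}=1,$$

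and Jensen's inequality yields the stated inequality. The equality holds because a visit to $i$ increases $\Lambda$ by $\ln(1/c_i)$. □

Now fix a reference vector $\mathbf a$, and put $\delta_t=\mathbb E_{Q_t}d(\mathbf Y,\mathbf a)$ and $\Delta(t)=\mathbb E\delta_t$. Also let

$$S(t)=\mathbb E\int_0^t\Big(\mathbb E_{Q_t}d\big(\mathbf Y,\mathbf z(u)\big)+\mathbb E_{Q_u}d\big(\mathbf Y,\mathbf z(u)\big)\Big)du .$$

**Lemma 2** *For $0<t_0\le t$,*

$$\Delta(t)\le\frac1{t_0}\int_0^{t_0}\Delta(u)\,du+\frac{S(t)}t+\int_{t_0}^t\frac{S(u)}{u^2}\,du .$$

*Proof* Two applications of the triangle inequality give

$$\delta_t\le\mathbb E_{Q_t}d(\mathbf Y,\mathbf z(u))+\mathbb E_{Q_u}d(\mathbf Y,\mathbf z(u))+\delta_u .$$

With $V(t)=\int_0^t\Delta$, integration over $u$ yields $t\Delta(t)\le S(t)+V(t)$. Equivalently, $(V/t)'\le S/t^2$. Integrate the latter inequality from $t_0$ to $t$ and insert the result into the former. □

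If $U_t$ is the number of labels still unassigned at time $t$, then the final output $\mathbf G$ satisfies

$$d(\mathbf G,\mathbf a)\le\delta_t+U_t ,\tag{3}$$

because each assigned label is deterministic under $Q_t$.

### 4.2 The exponent of error propagation

For a uniform order, Lemma 1 bounds the expected Bayes risk at time $t$ by $\kappa$ times its past average. Such a quantity grows at most like $t^{\kappa-1}$. We show in addition that the growth cannot start much before time $1/r$. This leads to the following result, which is proved in the Appendix.

**Theorem 1** *For every $\kappa>1$ there is a constant $C_\kappa$ with the following property. For all $m$, $q$, $N$ and all $\mathbf P$ with $r>0$, an ensemble of $N$ $\kappa$-chains with uniformly distributed orders satisfies*

$$R(\mathbf h)\le C_\kappa\,r\,\Big(1+r\ln\big(e+m\,r^{-\kappa}\big)\Big)^{\kappa-1}.\tag{4}$$

For greedy chains, the exponent cannot be lowered. Moreover, once the bound ceases to be informative, the failure can be complete.

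**Theorem 2** *Let $q\ge2$ and $1/\kappa_q<\alpha<1$. For all large $m$, there is a distribution $\mathbf P$ such that:*

(i) *the vector of marginal modes is $\mathbf 0$, we have $r\le m^\alpha$, and every joint mode has at most $m^\alpha$ nonzero labels;*

(ii) *the greedy chain with a uniformly distributed order satisfies $\mathbb E\,d(\mathbf G,\mathbf 1)=o(m)$, however ties are broken.*

The proof is also in the Appendix. Its idea is as follows. The distribution is a mixture of components, each of which switches on $w$ out of $Kw$ groups of identical labels. As the chain assigns zeros, the supply of available groups shrinks, and the remaining ones become more uncertain. Shortly before the chain would stop assigning zeros, the component loses log-probability almost $\kappa_q$ times as fast as it did initially. This lets a slightly larger and much less probable component overtake it. The handover is repeated $O(\log m)$ times, and it ends in a component that contradicts the first one almost everywhere.

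**Corollary 1** *The approximation ratio of ECC is $m^{1-1/\kappa_q+o(1)}$, uniformly in $N$. Over all distributions with Bayes Hamming loss at most $m^{-\theta}$, the supremum of the expected Hamming loss of ECC tends to*

$$0\quad\text{if }\theta>1-1/\kappa_q,\qquad\qquad 1\quad\text{if }\theta<1-1/\kappa_q .$$

*The lower bounds hold for every ensemble of greedy chains whose orders are chosen without reference to $\mathbf P$.*

*Proof* Write $\kappa=\kappa_q$ and $r=\sigma m^{1/\kappa}$. If $\sigma\ge1$, then $R/r\le m/r\le m^{1-1/\kappa}$. If $\sigma<1$, then (4) reads

$$\frac{R(\mathbf h)}m\le C_\kappa\,\sigma\Big(m^{-1/\kappa}+\sigma\ln(e+\sigma^{-\kappa})\Big)^{\kappa-1}=O(\sigma).$$

This proves both upper bounds. For the distribution of Theorem 2, inequality (2) with $\mathbf a=\mathbf 1$ gives $\mathbb E\,d(\mathbf h,\mathbf 1)=o(m)$, and hence $R(\mathbf h)=m-o(m)$. Since $\alpha$ can be arbitrarily close to $1/\kappa_q$, the lower bounds follow.

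For the last claim, permute the labels of this distribution uniformly at random. Relative to the permuted labels, each order is uniform. The lower bounds then hold on average, and therefore for some permutation. □

## 5 Orders that depend on confidence

By Corollary 1, a better exponent requires an order that depends on $\mathbf P$. By Example 1, taking the most confident label first is worse than a uniform order. An intermediate rule is much better than both.

**Theorem 3** *Consider the greedy chain that draws the next label among the unassigned ones with probability proportional to its current confidence $\max_bQ(Y_i=b)$. For all $q$ and all $\mathbf P$,*

$$R(\mathbf G)\le\big(8+3\ln(m\ln2m)\big)\,r .$$

*Proof* Let $\mathbf a$ be the vector of marginal modes. If $r<1/2$, then $\mathbf G=\mathbf a$, so assume $r\ge1/2$. The order corresponds to the rates $v_i=c_i$. In a state with distribution $Q$, the expected rate of change of $Q(\mathbf y)$ is

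$$\sum_ic_i\left(\frac{[\![y_i=z_i]\!]}{c_i}-1\right)Q(\mathbf y)=\big(r(Q)-d(\mathbf y,\mathbf z)\big)\,Q(\mathbf y).\tag{5}$$

After a step, the Bayes risk is at most the new risk of the old vector $\mathbf z$. By (5), the expected rate of change of $r_t$ is therefore at most $-\mathrm{Var}_Q\,d(\mathbf Y,\mathbf z)\le0$. Thus $\mathbb E r_t\le r$ for all $t$. Equation (5) also gives $\Delta'\le m\Delta$, so $\Delta(t)\le re^{mt}$.

We have $\sum_ic_i[\![y_i\ne z_i]\!]\ge d(\mathbf y,\mathbf z)-r(Q)$, and $\sum_ic_i\ln(1/c_i)\le\sum_i(1-c_i)=r(Q)$. Lemma 1 hence implies

$$\mathbb E\int_0^t\mathbb E_{Q_t}d(\mathbf Y,\mathbf z(u))\,du\le2rt,$$

and so $S(t)\le3rt$. Lemma 2 with $t_0=1/m$ yields

$$\Delta(t)\le(e+2)\,r+3r\ln(mt)\qquad(t\ge1/m).$$

Finally, $U_t$ decreases at rate $U_t-r_t$, so $\mathbb EU_t\le me^{-t}+r$. This is at most $2r$ for $t=\ln2m$. The claim follows from (3) and $R(\mathbf G)\le r+\mathbb E\,d(\mathbf G,\mathbf a)$. □

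The bound does not depend on $q$, whereas the exponent $1-1/\kappa_q$ for uniform orders tends to $1$ as the alphabet grows. The rule does require conditional probabilities for arbitrary sets of assigned labels.

## 6 Chain algorithms revisited

Table 1 collects the ratios for binary labels and exact conditional probabilities.

**Table 1** Worst-case ratio between the Hamming risk and the Bayes Hamming risk

| Method | Ratio |
|---|---|
| Marginal modes (BR) | $1$ |
| Joint mode (LP) | $\Theta(m)$ |
| Greedy chain, fixed order (CC) | $\Theta(m)$ |
| Greedy chain, most confident label first | $\Theta(m)$ |
| Greedy chains, uniform orders, any ensemble size (ECC) | $m^{1-1/\ln4+o(1)}$ |
| Greedy chain, order proportional to confidence | $O(\log m)$ |

*Fixed orders.* The probabilistic reading of chains is due to Dembczyński et al. (2010). The closest predecessor of our analysis is Dembczyński et al. (2012b), who showed that greedy inference in a fixed order has large worst-case regret. The linear ratio of the joint mode is implicit in Proposition 5 of Dembczyński et al. (2012a), and Example 1 is a variant of their construction. Senge et al. (2019) study error propagation caused by the mismatch between true and predicted labels as inputs. We are not aware of an earlier nontrivial bound for random orders that holds for all distributions.

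*Voting.* Nguyen et al. (2020) compare ways of aggregating the members of a multi-label ensemble with respect to a target loss. Hüllermeier et al. (2022) introduce losses that reward correctly predicted $k$-subsets. Proposition 1 shows that label-wise voting is not exactly optimal for these losses either. Its proof is a version of the doctrinal paradox of majority voting (Kornhauser and Sager 1986).

*Sampling and masked models.* If the values are sampled instead of maximized, then $Q_t$ is a martingale. This process is the coordinate-by-coordinate localization of Chen and Eldan (2022). Its output has distribution $\mathbf P$, and hence ratio at most $2$ by the triangle inequality. Greedy decisions destroy the martingale property, and Lemma 1 replaces it by the standard exponential martingale of a survival process. Random and confidence-based orders have also been analyzed for masked diffusion models (Lavenant and Zanella 2025; Cai and Li 2026). Those works bound the error of sampling several coordinates in parallel. Our theorems apply to such models when they decode greedily, one coordinate at a time, from exact conditionals.

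## 7 Conclusions

We have studied what ensembles of classifier chains estimate, and we can draw the following conclusions:

- ECC and RAKEL are not risk minimizers for any nontrivial loss, unless a single context holds at least half of the votes on some label.
- Random orders give a guarantee that fixed orders lack. For binary labels, $r$ Bayes mistakes become at most about $r^{\ln4}$ mistakes, whatever the label dependence.
- The exponent is optimal, and voting does not improve it. In general, ECC does not lie between the joint mode and the marginal modes.
- Choosing labels in proportion to their confidence removes the polynomial amplification.

These are worst-case statements on the population level, and we do not claim that the distributions of Theorem 2 are typical of real data. A factor $m^{o(1)}$ remains between the bounds in Corollary 1, and we have not shown that the logarithm in Theorem 3 is necessary.

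## Appendix

**Theorem 1** *An ensemble of $\kappa$-chains with uniformly distributed orders satisfies* (4).

*Proof* We first consider a single chain, with $v_i=1$, and an arbitrary reference vector $\mathbf a$.

*Step 1: growth.* Let $I(t)=\int_0^t\mathbb Er_u\,du$. By (1),

$$\mathbb E_{Q_u}d(\mathbf Y,\mathbf z(u))=\sum_i(1-c_i(u))\le\sum_i\ln\frac1{c_i(u)}\le\kappa r_u .\tag{6}$$

Moreover, $r_t\le\mathbb E_{Q_t}d(\mathbf Y,\mathbf z(u))$ for every $u$, by the definition of the Bayes risk. Lemma 1 therefore gives

$$tI'(t)\le\kappa I(t),\qquad S(t)\le2\kappa I(t).$$

The first inequality implies $I(t)\le I(t_0)(t/t_0)^\kappa$ for $t\ge t_0>0$. Since $r_u\le\delta_u$, we also have $I(t_0)\le t_0\max_{u\le t_0}\Delta(u)$. Inserting these bounds into Lemma 2, we obtain

$$\Delta(t)\le C_1\Big(\frac t{t_0}\Big)^{\kappa-1}\max_{u\le t_0}\Delta(u)\quad(t\ge t_0),\qquad C_1=\frac{2\kappa^2}{\kappa-1}.\tag{7}$$

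*Step 2: the initial phase.* Put $\vartheta=2e^\kappa$ and $\epsilon=1/(6\kappa C_1\vartheta^\kappa)$. For fixed $m,q,\mathbf a$, let $M$ be the supremum of $\Delta(t)/\rho$ over all $\rho>0$, all $\mathbf P$ with $\delta_0\le\rho$, all $\kappa$-chains, and all $t\le\epsilon/\rho$. A step multiplies probabilities by at most $e^\kappa$, so $M\le e^{\kappa m}$ is finite. By (7), whenever $\delta_0\le\rho$,

$$\Delta(t)\le C_1M\rho\,\max\{1,\rho t/\epsilon\}^{\kappa-1}\qquad\text{for all }t\ge0.\tag{8}$$

We show that $M\le4$. Let $\delta_0\le\rho$ and $t\le\epsilon/\rho$, and let $\tau$ be the first time at which $\delta_\tau>2\rho$. Since $\delta_\tau\le e^{\Lambda_\tau}\rho$, we have $\Lambda_\tau>\ln2$ whenever $\tau$ is finite. Before $\tau$, the expected growth rate of $\Lambda$ is at most $\kappa r_u\le2\kappa\rho$, by (6). Markov's inequality gives

$$\Pr(\tau\le t)\le\frac{\mathbb E\Lambda_{\min(\tau,t)}}{\ln2}\le\frac{2\kappa\epsilon}{\ln2}\le3\kappa\epsilon .$$

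Also, $\delta_\tau\le\vartheta\rho$. After $\tau$, the process is a $\kappa$-chain for the distribution $Q_\tau$, because visiting an already assigned label again changes nothing. We may thus apply (8), conditionally on the past, with $\vartheta\rho$ in place of $\rho$. The remaining time is at most $\epsilon/\rho$, so

$$\Delta(t)\le2\rho+3\kappa\epsilon\cdot C_1M\vartheta^\kappa\rho=(2+M/2)\rho .$$

Taking the supremum gives $M\le2+M/2$, that is, $M\le4$.

*Step 3: conclusion.* Let $\mathbf a$ be the vector of marginal modes, $\rho=r$, and $t=\ln(e+mr^{-\kappa})\ge1$. Then $\mathbb EU_t=me^{-t}\le r^\kappa\le r(1+rt)^{\kappa-1}$. By (3) and (8),

$$\mathbb E\,d(\mathbf G,\mathbf a)\le\big(4C_1\epsilon^{1-\kappa}+1\big)\,r\,(1+rt)^{\kappa-1}.$$

The theorem follows from (2) and $R(\mathbf h)\le r+\mathbb E\,d(\mathbf h,\mathbf a)$. □

For the proof of Theorem 2, we fix several constants that do not depend on $m$. Choose, in this order:

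- $\beta$ with $1/\alpha<\beta<\kappa_q$;
- $p_0\in(0,1-1/q)$ with $\varphi(p_0)>\beta$;
- an integer $K\ge3$ so large that $u_0=\ln(Kp_0)$ satisfies $u_0>\beta$ and $\varphi(p_0)u_0/(u_0+1)>\beta$;
- $\lambda>1$ so close to $1$ that $p_1=e^{\lambda^2u_0}/K<1-1/q$.

Put $s=\lambda u_0$, and note that $\lambda s<\ln K$. Let $\Psi(x)=x\ln x-(x-1)\ln(x-1)$ on $[1,K]$, with $\Psi(1)=0$. For $0\le u\le\ln K$, define

$$F(u)=\Psi(K)-\Psi(Ke^{-u}),\qquad D_\mu(u)=F(u)-\mu F(u/\lambda).$$

**Lemma 3** *There is $\gamma>0$ such that, for both $\mu\in\{\lambda,\lambda^\beta\}$,*

$$D_\mu(s)\ge\gamma,\qquad D_\mu(u)-D_\mu(s)\ge2\gamma\quad\text{for }\lambda s\le u\le\ln K .$$

*Proof* Write $p=e^u/K$. We have $F(0)=0$ and $F'(u)=\varphi(p)$. Consequently,

$$F(u)-u\le\int_0^1\frac{\varphi(p)-1}p\,dp=\sum_{k\ge1}\frac1{k(k+1)}=1 .$$

The power series of $\varphi$ also shows that $p\varphi'(p)\ge\varphi(p)-1$. For $u_0\le u<\ln K$, it follows that

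$$\frac{uF'(u)}{F(u)}\ge\frac{\varphi(p_0)\,u}{u+1}>\beta,\qquad \frac{uF''(u)}{F'(u)}\ge u\Big(1-\frac1{\varphi(p)}\Big)>\beta-1 .$$

The first inequality gives $F(s)>\lambda^\beta F(s/\lambda)$, so $D_\mu(s)>0$. The second gives $F'(u)>\lambda^{\beta-1}F'(u/\lambda)$ for $s\le u<\ln K$, so $D_\mu$ is strictly increasing on $[s,\ln K]$. Any sufficiently small $\gamma$ will do. □

**Theorem 2** *For $1/\kappa_q<\alpha<1$ and all large $m$, there is a distribution with properties* (i) *and* (ii).

*Proof* All asymptotic statements refer to $m\to\infty$ and are uniform in the index $j$ and the time $t$.

*Step 1: scales.* Let $\omega=\lceil(\ln m)^{1/3}\rceil$ and $w_*=m/(\omega^2\lambda^{\omega^2})=m^{1-o(1)}$. Let $J_1$ be the largest integer with $w_*\lambda^{-\beta J_1}\ge\ln^2m$, and let $J=J_1+\omega^2=O(\ln m)$. For $0\le j\le J$, put

$$g_j=\omega\lambda^{J-j},\qquad w_j=\begin{cases}w_*\lambda^{\beta(j-J_1)}&\text{if }j\le J_1,\\ w_*\lambda^{j-J_1}&\text{if }j\ge J_1.\end{cases}$$

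Then $\mu_j=w_{j+1}/w_j\in\{\lambda,\lambda^\beta\}$. We have $w_jg_j\le m/\omega$, with equality for $j\ge J_1$. Furthermore, $w_0=\Theta(\ln^2m)$ and $g_0\le m^{1/\beta+o(1)}$. Write $\hat w_j$ and $\hat g_j$ for the integer parts of $w_j$ and $g_j$.

*Step 2: the distribution.* Let $H$ be a set of $\lceil Km/\omega\rceil=o(m)$ labels. Partition the other labels into blocks $B_{J_1+1},\ldots,B_J$, each of size at most $\lceil m/\omega^2\rceil$, and put $B_j=\emptyset$ for $j\le J_1$. For each $j<J$, fix $K\hat w_j$ disjoint subsets of $H$ of size $\hat g_j$, called the *groups of level $j$*. Groups of different levels may overlap.

For $0\le j\le J$, the component $\mathbf P_j$ is defined by the following independent choices.

- If $j<J$, select $\hat w_j$ of the groups of level $j$ uniformly at random. Each selected group receives a uniformly random nonzero value, shared by all its labels.
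- Each label in $B_1\cup\dots\cup B_j$ is $1$ with probability $2/3$ and $0$ otherwise.
- All other labels are $0$.

Let $\mathbf P$ be proportional to $\sum_j\pi_j\mathbf P_j$, where

$$\pi_0=1,\qquad\pi_{j+1}=\pi_j\exp\big(-w_jD_{\mu_j}(s)\big).\tag{9}$$

*Step 3: property* (i). By Lemma 3, $\pi_j\le e^{-\gamma w_{j-1}}\le e^{-\gamma\ln^2m}$ for $j\ge1$. Under $\mathbf P_0$, each label is nonzero with probability at most $1/K\le1/3$. Hence the vector of marginal modes is $\mathbf 0$, and for large $m$,

$$r\le w_0g_0+mJe^{-\gamma\ln^2m}\le m^\alpha .$$

A component that can produce more than $m^\alpha$ nonzero labels has $w_jg_j>m^\alpha$. This implies $w_j\ge m^{\alpha-1/\beta-o(1)}$, so the total weight of such components is $\exp(-m^{\Omega(1)})$. On the other hand, each vector in the support of $\mathbf P_0$ has $\mathbf P_0$-probability at least $(2q)^{-Kw_0}=\exp(-O(\ln^2m))$. This proves (i).

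*Step 4: typical orders.* Visit the labels at independent exponential times of rate $1$. For $j<J$, let $n_j(t)$ be the number of groups of level $j$ in which no label has been visited by time $t$. The first visits to the groups of one level occur at independent exponential times of rate $\hat g_j$.

The empirical distribution function of $n$ independent observations deviates from the true one by more than $\epsilon$, in the supremum norm, with probability at most $2e^{-2n\epsilon^2}$ (Massart 1990). Apply this with $\epsilon=1/\omega$ and take a union bound over $j$. Since $g_j\ge\omega$, we also have $\sup_t|e^{-\hat g_jt}-e^{-g_jt}|=o(1)$. Thus, with probability $1-o(1)$,

$$n_j(t)/\hat w_j=Ke^{-g_jt}+o(1)\qquad\text{for all }j<J,\ t\ge0.\tag{10}$$

Put $T_j=(1+\ln K)/g_j$. For $J_1\le j<J$, the number of labels of $B_{j+1}$ visited by time $T_j$ is binomial with mean $O(w_j/\omega)$. By Chebyshev's inequality, it exceeds its mean by more than $w_j/\omega$ with probability $O(\omega/w_*)$. The other blocks are empty. Hence, with probability $1-o(1)$,

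$$\text{only }o(w_j)\text{ labels of }B_{j+1}\text{ are visited by time }T_j,\quad\text{for all }j<J.\tag{11}$$

From now on, assume (10) and (11).

*Step 5: the handover.* Consider a time $t$ up to which all visited labels of $H$ have received the value $0$. The weight of component $j$ in $Q_t$ is proportional to $Z_j=\pi_jf_jb_j$, where $f_j$ and $b_j$ are the $\mathbf P_j$-probabilities of the assigned values inside and outside $H$. We have $f_J=1$ and

$$f_j=\binom{n_j(t)}{\hat w_j}\Big/\binom{K\hat w_j}{\hat w_j}\qquad(j<J).$$

Call a level $j<J$ *overdue* if $g_jt\ge\lambda s$. We claim that, for large $m$,

$$Z_j\le e^{-\gamma w_j}Z_{j+1}\qquad\text{for every overdue }j.\tag{12}$$

We may assume $Z_j>0$. Then $n_j(t)\ge\hat w_j$, and (10) gives $g_jt\le\ln K+o(1)$. Thus $t\le T_j$, and $g_jt=u+o(1)$ with $u=\min\{g_jt,\ln K\}\in[\lambda s,\ln K]$.

Stirling's formula gives $\ln\binom nw=w\Psi(n/w)+O(\ln w)$, uniformly for $w\le n\le Kw$. Since $\Psi$ is uniformly continuous, (10) implies

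$$-\ln f_j=w_j\big(F(u)+o(1)\big),\qquad-\ln f_{j+1}\le w_{j+1}\big(F(u/\lambda)+o(1)\big).$$

The second estimate is trivial if $j+1=J$. Otherwise, Stirling's formula applies to level $j+1$ because $Ke^{-u/\lambda}\ge K^{1-1/\lambda}>1$.

Outside $H$, the components $j$ and $j+1$ differ only on $B_{j+1}$. As $b_j>0$, every visited label of this block has the value $0$, and it contributes a factor $1/3$ to $b_{j+1}/b_j$. By (11), $\ln(b_{j+1}/b_j)\ge-o(w_j)$. Together with (9) and Lemma 3, this gives

$$\ln\frac{Z_{j+1}}{Z_j}\ge w_j\big(D_{\mu_j}(u)-D_{\mu_j}(s)-o(1)\big)\ge\gamma w_j ,$$

which proves (12).

*Step 6: property* (ii). At a time $t$ as in Step 5, the overdue components have total weight at most $Je^{-\gamma w_0}=o(1)$ in $Q_t$. Take any other component $j$ with $Z_j>0$. Conditionally on the assigned values, an unassigned label of $H$ is nonzero under $\mathbf P_j$ with probability either $0$ or

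$$\hat w_j/n_j(t)\le e^{\lambda s}/K+o(1)=p_1+o(1).$$

Under $Q_t$, such a label is therefore nonzero with probability less than $1-1/q$. Its nonzero values are equally likely, so $0$ is its unique mode. By induction over the steps of the chain, every label of $H$ receives the value $0$. This holds regardless of the values assigned outside $H$.

At time $T=T_{J-1}=O(1/\omega)$, equation (10) gives $n_j(T)/\hat w_j\le e^{-1}+o(1)<1$ for all $j<J$. Hence $Z_j=0$ for these $j$. The chain only assigns values of positive conditional probability, so component $J$ survives, and it is the only one left. Under $\mathbf P_J$, the labels outside $H$ are independent and have mode $1$. Each of them that is visited after time $T$ therefore receives the value $1$.

The expected number of labels visited by time $T$ is at most $mT$. Consequently,

$$\mathbb E\,d(\mathbf G,\mathbf 1)\le|H|+mT+m\Pr\big(\text{(10) or (11) fails}\big)=o(m).\qquad\square$$
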